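\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}_\sigma}
\newcommand{\pow}[1]{^{(#1)}}
\newcommand{\ws}{w^\star}
\newcommand{\qs}{q^\star}
\newcommand{\ls}{l^\star}

\title{Distributionally Robust Optimization with Stale Losses:\\ A Short Convergence Proof for Prospect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Prospect, the stochastic algorithm of Mehta, Roulet, Pillutla, and Harchaoui for minimizing a spectral risk with an $f$-divergence penalty. We give a short, self-contained proof of its convergence theorem: linear convergence for every positive shift cost, with the original step size and rate when the shift cost is large. The proof shows that computing the adversary's weights from outdated losses costs only the squared error of those losses. Three inequalities, added with fixed coefficients, then give both parts of the theorem. The same argument improves the rate for small shift costs and covers the single-index variant used in practice.
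\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\ell(w)=(\ell_1(w),\dots,\ell_n(w))$ list the losses of a model $w\in\R^d$ on $n$ training examples. Empirical risk minimization weights these losses equally. Distributionally robust optimization lets an adversary choose the weights, at a price, and solves
\begin{equation}\label{eq:obj}
\min_{w\in\R^d}\Big[F_\sigma(w):=\risk(\ell(w))+\frac{\mu}{2}\|w\|^2\Big],
\qquad
\risk(l):=\max_{q\in\Pcal(\sigma)}\Big\{q^\top l-\frac{\nu}{n}\sum_{i=1}^n f(nq_i)\Big\}.
\end{equation}
All norms are Euclidean and $\mu>0$. The \emph{spectrum} $\sigma$ is a probability vector with $\sigma_1\le\dots\le\sigma_n$, and $\Pcal(\sigma)$ is the convex hull of its permutations. The penalty is the $f$-divergence of $q$ from the uniform distribution, multiplied by the \emph{shift cost} $\nu>0$.

The Prospect algorithm of \citet{prospect} solves \eqref{eq:obj} with $O(1)$ oracle calls per iteration by computing the weights from a table of past losses. Their main theorem says that it converges linearly for every $\nu>0$, although its gradient estimate is biased. Their proof uses a Lyapunov function with five terms, one of which is an inner product between the errors in the weights and in the losses. Six lemmas are followed by two separate parameter searches, one for large $\nu$, where two of the terms are dropped, and one for small $\nu$. The goal of this paper is a proof that needs neither the inner product term nor the searches.

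\paragraph{Contributions.}
We prove the theorem with all of its stated constants. One Lyapunov function with three terms and explicit coefficients serves for every shift cost. The regime affects only the point against which the loss table is measured. The step that makes this possible is a deterministic descent inequality for stale weights (Lemma~\ref{lem:descent}), after which we never compare the weights at two consecutive iterations. With no further work, the dependence of the iteration complexity on $1/\nu$ drops from cubic to linear, and the two indices sampled by the algorithm need not be independent.

\paragraph{Related Work.}
The closest work is the analysis of \citet[Appx.~D]{prospect}, and we know of no other proof of their theorem. We keep their measure of error for the gradient table and their splitting of the weighted gradient error. They also use the facts collected in Lemma~\ref{lem:basic}, and our two ways of measuring the loss table are counterparts of their terms $T\pow t$ and $U\pow t$. Everything we borrow is proved again here. Other stochastic methods for such objectives include LSVRG \citep{lsvrg}, saddle-point SAGA \citep{saddle}, Drago \citep{drago}, and, for $\nu=0$, SOREL \citep{sorel}. Their guarantees concern different iterations.

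The tools we use are standard. The bound for the gradient table is the SAGA argument \citep{saga} in the form given by \citet{hofmann}. Following a moving iterate with a table, by Young's inequality, is familiar from nonconvex and compositional versions of SAGA \citep{reddi,csaga}. Combining co-coercivity with Young's inequality at a third point is a classical device for variational inequalities \citep[see][]{marcotte}, and the resulting bound resembles the inexact oracles of \citet{devolder}. Recently, \citet{unified} gave a short analysis of SAG, SAGA, and IAG through bounded delays. It treats finite sums with fixed weights, and its complexity involves the product of $n$ and the condition number, whereas the theorem below requires their sum.

\section{Minimizing Spectral Risk with Stale Losses}\label{sec:problem}
This section fixes the assumptions and explains the idea behind the proof.

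\paragraph{Setting.}
As in \citet{prospect}, each $\ell_i$ is convex, $G$-Lipschitz, and $L$-smooth, and the continuous generator $f$ is $\alpha_n$-strongly convex on $[0,n]$. The regularized losses $r_i(w)=\ell_i(w)+\frac\mu2\|w\|^2$ are then $\mu$-strongly convex and $M$-smooth, with $M=L+\mu$. Define
\[
\kappa=\frac M\mu,\qquad \kappa_\sigma=n\sigma_n,\qquad \bar\nu=n\alpha_n\nu,\qquad
\delta=\frac{nG^2}{\mu\bar\nu}=\frac{G^2}{\mu\alpha_n\nu},\qquad \Lambda=M\kappa_\sigma+4\mu\delta .
\]
Both $\kappa$ and $\kappa_\sigma$ are at least one. Write $q^l$ for the maximizer defining $\risk(l)$. The function $F_\sigma$ is a maximum of $\mu$-strongly convex functions, so it has a unique minimizer $\ws$. Put $\ls=\ell(\ws)$ and $\qs=q^{\ls}$.

\paragraph{Bias Control via Co-coercivity.}
At a point $w$ with loss table $l$, the mean update direction of Prospect is $\sum_i q_i\nabla r_i(w)$ with $q=q^l$. The usual convexity argument for progress toward $\ws$ leaves one extra term, $(q-\qs)^\top(\ell(w)-\ls)$, which can be negative. For small $\nu$, the original proof cancels it by tracking $(q-\qs)^\top(l-\ls)$ along the iterations.

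We bound it directly. The map $l\mapsto q^l$ is $\bar\nu$-co-coercive (Lemma~\ref{lem:basic}), so adding and subtracting $l$ gives
\begin{equation}\label{eq:key}
\begin{aligned}
2(q-\qs)^\top(\ell(w)-\ls)
&\ge 2\bar\nu\|q-\qs\|^2+2(q-\qs)^\top(\ell(w)-l)\\
&\ge \bar\nu\|q-\qs\|^2-\frac1{\bar\nu}\|\ell(w)-l\|^2 .
\end{aligned}
\end{equation}
The positive term pays for the variance caused by using the wrong weights. The negative term measures how stale the table is and involves no weights. It is harmless when $\bar\nu$ is large, and also when the iterate moves slowly. These are the two parts of the theorem.

\section{The Prospect Algorithm}\label{sec:algo}
Algorithm~\ref{alg} is the indexed form of Prospect for which \citet[Appx.~D]{prospect} prove their theorem. In particular, the tables receive values computed before the step. They draw $i_t$ and $j_t$ independently. We require only that each index be uniform given the previous iterations, so the choice $j_t=i_t$ from their experiments is allowed.

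\begin{algorithm}[ht]
\caption{Prospect \citep{prospect}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} starting point $w\pow0$ and step size $\eta>0$.
\State Set $l\pow0=\ell(w\pow0)$, $\rho\pow0=q^{l\pow0}$, and $g_i\pow0=\nabla r_i(w\pow0)$ for all $i$.
\For{$t=0,1,2,\dots$}
\State Set $q\pow t=q^{l\pow t}$ and draw $i=i_t$ and $j=j_t$, each uniform on $\{1,\dots,n\}$.
\State $v\pow t=nq_i\pow t\nabla r_i(w\pow t)-n\rho_i\pow t g_i\pow t+\sum_{k}\rho_k\pow t g_k\pow t$.
\State $w\pow{t+1}=w\pow t-\eta v\pow t$. \Comment{\textbf{Iterate}}
\State $l_j\pow{t+1}=\ell_j(w\pow t)$; other entries are kept. \Comment{\textbf{Loss table}}
\State $\rho_i\pow{t+1}=q_i\pow t$ and $g_i\pow{t+1}=\nabla r_i(w\pow t)$; other entries are kept. \Comment{\textbf{Gradient table}}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence Analysis.}
The following is Theorem~1 of \citet{prospect}. They write the condition on the shift cost as $\nu\ge\Omega(G^2/\mu\alpha_n)$. The constant $8$ below is the one in their analysis, which assumes $\bar\nu\ge 8nG^2/\mu$.

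\begin{theorem}\label{thm:main}
For every $\nu>0$, Prospect converges linearly for all sufficiently small step sizes. If $\nu\ge 8G^2/(\mu\alpha_n)$ and $\eta=(12\mu(1+\kappa)\kappa_\sigma)^{-1}$, then, with $\tau=2\max\{n,24\kappa_\sigma(\kappa+1)\}$,
\[
\E\|w\pow t-\ws\|^2\le(1+\sigma_n^{-1}+\sigma_n^{-2})\exp(-t/\tau)\,\|w\pow0-\ws\|^2 .
\]
\end{theorem}

Both parts are special cases of one statement, which we prove in Appx.~\ref{app:conv}.

\begin{theorem}\label{thm:general}
Let $\nu>0$ and $0<\eta\le1/(12\Lambda)$. Suppose that
\[
\text{\upshape(a)}\quad\delta\le 1/8\qquad\text{or}\qquad\text{\upshape(b)}\quad 16n^2\eta\mu\delta\le1 .
\]
Then, with $\tau=\max\{2n,4/(\eta\mu)\}$, we have for all $t\ge0$
\[
\E\|w\pow t-\ws\|^2\le(1+\sigma_n^{-1})\exp(-t/\tau)\,\|w\pow0-\ws\|^2 .
\]
\end{theorem}

For any $\nu>0$, the largest step size allowed under (b) gives
\[
\tau=\max\{2n,\ 48(\kappa\kappa_\sigma+4\delta),\ 64n^2\delta\}=O(n+\kappa\kappa_\sigma+n^2\delta).
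\]
In the small shift cost regime $\delta\ge1/8$, the original analysis gives $\tau$ of order $n\kappa\kappa_\sigma+n^2\kappa^2\delta^2+n\delta^3$.

\section{Discussion}
Inequality~\eqref{eq:key} reduces the analysis of Prospect to that of SAGA together with one recursion for the loss table. The proof uses only that $\Pcal(\sigma)$ is a closed convex set of probability vectors with entries at most $\sigma_n$, so it applies to other uncertainty sets as well. We chose the constants for brevity and do not claim that the term $n^2\delta$ is sharp. A natural next step is to replace it by $n\delta$, which \citet{prospect} obtain for a saddle-point method with two step sizes.

\appendix
\section*{Appendix}
Appx.~\ref{app:obj} derives the elementary properties of the objective, and Appx.~\ref{app:conv} proves the two theorems. Appx.~\ref{app:convex} records the one textbook inequality that we quote.

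\section{Properties of the Objective and the Weights}\label{app:obj}
Every $q\in\Pcal(\sigma)$ satisfies $0\le q_i\le\sigma_n$ and $\sum_iq_i=1$. Since each $\ell_i$ is $G$-Lipschitz and $nG^2/\bar\nu=\mu\delta$,
\begin{equation}\label{eq:lip}
\frac1{\bar\nu}\|\ell(w)-\ell(w')\|^2\le\mu\delta\,\|w-w'\|^2\qquad\text{for all }w,w'\in\R^d .
\end{equation}

\begin{lemma}\label{lem:basic}
The maximizer $q^l$ is unique, and for all $l,l'\in\R^n$,
\begin{equation}\label{eq:coco}
(q^l-q^{l'})^\top(l-l')\ge\bar\nu\|q^l-q^{l'}\|^2,\qquad\text{hence}\qquad\|q^l-q^{l'}\|\le\|l-l'\|/\bar\nu .
\end{equation}
Moreover, $\sum_i\qs_i\nabla r_i(\ws)=0$ and $\|\nabla r_i(\ws)\|\le2G$ for every $i$.
\end{lemma}
\begin{proof}
Each map $x\mapsto\frac\nu n f(nx)$ is $\bar\nu$-strongly convex on $[0,1]$. The function $\phi_l(q)$ maximized in \eqref{eq:obj} is therefore $\bar\nu$-strongly concave on the compact convex set $\Pcal(\sigma)$. It has a unique maximizer, and $\phi_l(q^l)-\phi_l(q^{l'})\ge\frac{\bar\nu}2\|q^l-q^{l'}\|^2$. Adding the same inequality with $l$ and $l'$ exchanged gives the first bound in \eqref{eq:coco}, and Cauchy--Schwarz gives the second.

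By the definition of $\risk$, the difference $\risk(l')-\risk(l)$ lies between $(q^l)^\top(l'-l)$ and $(q^{l'})^\top(l'-l)$. With \eqref{eq:coco}, this shows that $\nabla\risk(l)=q^l$, so $0=\nabla F_\sigma(\ws)=\sum_i\qs_i\nabla r_i(\ws)$. Thus $\mu\ws=-\sum_i\qs_i\nabla\ell_i(\ws)$ has norm at most $G$, and $\|\nabla r_i(\ws)\|=\|\nabla\ell_i(\ws)+\mu\ws\|\le2G$.
\end{proof}

\section{Convergence Analysis of Prospect}\label{app:conv}
Assume the hypotheses of Theorem~\ref{thm:general}, and fix one of the cases (a), (b) that holds. We omit the superscript $(t)$, write $+$ for $(t+1)$, and let $\E_t$ denote expectation given iterations $0,\dots,t-1$. The Lyapunov function is
\[
V=\|w-\ws\|^2+8n\eta^2S+4n\eta H,
\]
where the errors of the two tables are
\[
S=n\sum_{i=1}^n\|\rho_ig_i-\qs_i\nabla r_i(\ws)\|^2,
\qquad
H=\begin{cases}\|l-\ls\|^2/\bar\nu&\text{in case (a)},\\ \|l-\ell(w)\|^2/\bar\nu&\text{in case (b)}.\end{cases}
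\]
We also name the error of the fresh gradients and the staleness of the losses:
\[
Q=n\sum_{i=1}^n\|q_i\nabla r_i(w)-\qs_i\nabla r_i(\ws)\|^2,\qquad B=\|l-\ell(w)\|^2/\bar\nu .
\]
Step~1 gives one inequality for each table, Step~2 gives one for the iterate, and Step~3 adds them.

\subsection{Step 1: Control the two tables.}

\begin{lemma}[Gradient table]\label{lem:grad}
We have $\E_t\|v\|^2+4n\,\E_tS^+\le(4n-2)S+6Q$.
\end{lemma}
\begin{proof}
With $i=i_t$, let $X=n(q_i\nabla r_i(w)-\qs_i\nabla r_i(\ws))$ and $Y=n(\rho_ig_i-\qs_i\nabla r_i(\ws))$, so that $\E_t\|X\|^2=Q$ and $\E_t\|Y\|^2=S$. Lemma~\ref{lem:basic} gives $\E_tY=\sum_k\rho_kg_k$, so $v=X-(Y-\E_tY)$ and $\E_t\|v\|^2\le2Q+2S$. Each entry of the table is refreshed with probability $1/n$, so $\E_tS^+=(1-1/n)S+Q/n$. The claim follows.
\end{proof}

\begin{lemma}[Loss table]\label{lem:loss}
We have $B+4n\,\E_tH^+\le(4n-2)H+\frac{3\mu}4\|w-\ws\|^2+\eta\,\E_t\|v\|^2$.
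\end{lemma}
\begin{proof}
In case (a), the bound \eqref{eq:lip} and the refresh probability $1/n$ give
\[
B\le2H+2\mu\delta\|w-\ws\|^2,\qquad \E_tH^+\le\Big(1-\frac1n\Big)H+\frac{\mu\delta}n\|w-\ws\|^2 .
\]
Hence $B+4n\,\E_tH^+\le(4n-2)H+6\mu\delta\|w-\ws\|^2$, and $6\delta\le3/4$.

In case (b), $B=H$. The refresh sets one uniformly chosen coordinate of $l-\ell(w)$ to zero, so $\E_t\|l^+-\ell(w)\|^2/\bar\nu=(1-1/n)H$. Apply Young's inequality $\|x+y\|^2\le\frac{4n}{4n-1}\|x\|^2+4n\|y\|^2$ to $x=l^+-\ell(w)$ and $y=\ell(w)-\ell(w^+)$. By \eqref{eq:lip},
\[
\E_tH^+\le\frac{4n-4}{4n-1}H+4n\mu\delta\eta^2\,\E_t\|v\|^2 .
\]
Since $\frac{4n-4}{4n-1}\le\frac{4n-3}{4n}$, we get $B+4n\,\E_tH^+\le(4n-2)H+16n^2\mu\delta\eta^2\,\E_t\|v\|^2$, and $16n^2\mu\delta\eta^2\le\eta$.
\end{proof}

\subsection{Step 2: Show that stale weights still give descent.}
Define
\[
A=\frac1M\sum_{i=1}^nq_i\|\nabla r_i(w)-\nabla r_i(\ws)\|^2+\bar\nu\|q-\qs\|^2 .
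\]

\begin{lemma}[Descent]\label{lem:descent}
For any $w\in\R^d$ and $l\in\R^n$, with $q=q^l$,
\[
2\sum_{i=1}^nq_i\nabla r_i(w)^\top(w-\ws)\ge\mu\|w-\ws\|^2+A-B
\qquad\text{and}\qquad Q\le\Lambda A .
\]
\end{lemma}
\begin{proof}
Write $r=(r_1,\dots,r_n)$. Applying \eqref{eq:smooth} to each $r_i$ and summing with weights $2q_i$ gives
\[
2\sum_iq_i\nabla r_i(w)^\top(w-\ws)\ge2q^\top(r(w)-r(\ws))+\frac1M\sum_iq_i\|\nabla r_i(w)-\nabla r_i(\ws)\|^2 .
\]
Because the entries of $q-\qs$ sum to zero,
\[
2q^\top(r(w)-r(\ws))=2(\qs)^\top(r(w)-r(\ws))+2(q-\qs)^\top(l-\ls)+2(q-\qs)^\top(\ell(w)-l).
\]
The first term is at least $\mu\|w-\ws\|^2$, since $(\qs)^\top r$ is $\mu$-strongly convex and has zero gradient at $\ws$. As in \eqref{eq:key}, the second is at least $2\bar\nu\|q-\qs\|^2$ by \eqref{eq:coco}, and the third is at least $-\bar\nu\|q-\qs\|^2-B$ by Young's inequality. This proves the first claim.

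For the second, write the $i$th vector in $Q$ as $q_i(\nabla r_i(w)-\nabla r_i(\ws))+(q_i-\qs_i)\nabla r_i(\ws)$. The triangle inequality in $\R^{nd}$, with $nq_i\le\kappa_\sigma$ and $\|\nabla r_i(\ws)\|\le2G$, and then Cauchy--Schwarz in $\R^2$ give
\[
\sqrt Q\le\Big(\kappa_\sigma\sum_iq_i\|\nabla r_i(w)-\nabla r_i(\ws)\|^2\Big)^{1/2}+2\sqrt n\,G\|q-\qs\|
\le\Big(M\kappa_\sigma+\frac{4nG^2}{\bar\nu}\Big)^{1/2}\sqrt A=\sqrt{\Lambda A}. \qedhere
\]
\end{proof}

\subsection{Step 3: Add the three inequalities.}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\E_tv=\sum_iq_i\nabla r_i(w)$, expanding the square and using Lemma~\ref{lem:descent} gives
\[
\E_t\|w^+-\ws\|^2\le(1-\eta\mu)\|w-\ws\|^2-\eta A+\eta B+\eta^2\E_t\|v\|^2 .
\]
Add $2\eta^2$ times Lemma~\ref{lem:grad} and $\eta$ times Lemma~\ref{lem:loss}. The terms in $B$ and $\E_t\|v\|^2$ cancel, leaving
\[
\E_tV^+\le\Big(1-\frac{\eta\mu}4\Big)\|w-\ws\|^2+\Big(1-\frac1{2n}\Big)\big(8n\eta^2S+4n\eta H\big)-\eta\,(A-12\eta Q).
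\]
As $12\eta Q\le12\eta\Lambda A\le A$, we obtain $\E_tV^+\le(1-1/\tau)V$. Therefore
\[
\E\|w\pow t-\ws\|^2\le\E V\pow t\le\exp(-t/\tau)V\pow0 .
\]

It remains to bound $V\pow0$. Let $D=\|w\pow0-\ws\|^2$. Both tables are exact at $t=0$, so smoothness, \eqref{eq:lip}, and \eqref{eq:coco} give
\[
S\pow0=Q\pow0\le\Lambda A\pow0\le\Lambda(M+\mu\delta)D,\qquad H\pow0\le\mu\delta D .
\]
With $8\eta\Lambda\le1$, this yields $V\pow0\le(1+n\eta M+5n\eta\mu\delta)D$. Now $n\eta M\le1/(12\sigma_n)$ because $\Lambda\ge Mn\sigma_n$. Also $n\eta\mu\delta\le1/(16\sigma_n)$: in case (a) because $\mu\delta\le M/8$, and in case (b) because $n\eta\mu\delta\le1/(16n)$ and $\sigma_n\le 1\le n$. Since $\frac1{12}+\frac5{16}<1$, we conclude that $V\pow0\le(1+\sigma_n^{-1})D$.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any $\nu>0$, every sufficiently small $\eta>0$ satisfies both $\eta\le1/(12\Lambda)$ and (b), so Theorem~\ref{thm:general} gives linear convergence.

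The condition $\nu\ge8G^2/(\mu\alpha_n)$ is exactly (a). Under it, $\Lambda\le\mu(\kappa\kappa_\sigma+1/2)\le\mu(1+\kappa)\kappa_\sigma$, so the step size $\eta=(12\mu(1+\kappa)\kappa_\sigma)^{-1}$ is allowed. Theorem~\ref{thm:general} then gives $\tau=\max\{2n,48\kappa_\sigma(\kappa+1)\}$, with prefactor $1+\sigma_n^{-1}\le1+\sigma_n^{-1}+\sigma_n^{-2}$.
\end{proof}

\section{A Standard Result from Convex Analysis}\label{app:convex}
If $h:\R^d\to\R$ is convex and $M$-smooth, then for all $x,y\in\R^d$ \citep[Theorem~2.1.5]{nesterov},
\begin{equation}\label{eq:smooth}
\nabla h(x)^\top(x-y)\ge h(x)-h(y)+\frac1{2M}\|\nabla h(x)-\nabla h(y)\|^2 .
\end{equation}
Indeed, $\psi(z)=h(z)-\nabla h(x)^\top z$ is $M$-smooth and is minimized at $x$, so $\psi(x)\le\psi(y-\nabla\psi(y)/M)\le\psi(y)-\|\nabla\psi(y)\|^2/(2M)$.

\end{document}
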